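# Comparing Rounding Probabilities: An Elementary Proof of the Next-Step Preconditioner Bias of Quantized AdamW

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic rounding of AdamW's second moment biases the next preconditioner, and the sign of the bias depends on the coordinate in which rounding is done. Li et al. (2026) proved that the bias is nonnegative in state space and nonpositive in preconditioner space. Their proof inverts a composite preconditioner map, shows that the inverse is convex, and applies Jensen's inequality. We give a shorter proof that uses only arithmetic with square roots. The ordering of means is equivalent to an ordering of three probabilities, and a single product formula orders all three. The argument covers every step, stabilizer, gradient, and quantization cell, and it makes every inequality strict.

## 1 Introduction

Adam (Kingma and Ba, 2015) and AdamW (Loshchilov and Hutter, 2019) keep two moment buffers, which can be stored in 8 or 4 bits to save memory (Dettmers et al., 2022; Li et al., 2023). The second moment is delicate because it sits in the denominator of the update. Li et al. (2026) proposed computing its stochastic-rounding (SR) probabilities from preconditioner values (Update-SR) instead of state values (State-SR).

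Their main theoretical result, Proposition 1, compares the two rules one step later. On average, State-SR overestimates the next preconditioner. Update-SR underestimates it, though by less than always rounding up would. The proposition also determines how rarely a quantizer must store zero to keep the error bounded. Most of their proof goes into the sign of the Update-SR bias.

Our starting point is that a quantizer on one cell is described by a single number, its probability of rounding down. Exactly one value of this probability makes the next preconditioner unbiased. It therefore suffices to compute that value and see on which side of it each rule falls.

This note contributes the following.

- We factor the unbiased probability as the State-SR probability times two factors in $(0,1)$, and observe that an Adam step increases their product. All three inequalities follow at once, without derivatives, inverse functions, convexity, or Jensen's inequality.
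- The same formula shows that the inequalities are strict and that they persist at later steps along a fixed gradient sequence.

For completeness, we also condense the proof of the only other proposition of Li et al. (2026), a scalar-quadratic example. No cited result is used in any proof.

## 2 Preliminaries

### 2.1 Terminology and Notation

We consider one coordinate. Write $\beta=\beta_2\in(0,1)$ for the second-moment decay and $\epsilon>0$ for the stabilizer. With quantizer $Q$ and gradients $g_t$, the working second moment obeys

$$\tilde v_{t+1}=\beta Q(\tilde v_t)+(1-\beta)g_{t+1}^2,$$

and it enters the parameter update before it is quantized. For $z\ge0$, the current and next-step preconditioners are

$$h_t(z)=\frac1{\sqrt{z/(1-\beta^t)}+\epsilon},\qquad r_{t+1}(z)=h_{t+1}\bigl(\beta z+(1-\beta)g_{t+1}^2\bigr).$$

Both are strictly decreasing. We abbreviate $v=\tilde v_t$, $h=h_t$, and $r=r_{t+1}$. Expectations are over the step-$t$ rounding, with $v$ and $g_{t+1}$ held fixed. The mean preconditioner error is $\Delta_r=\mathbb E[r(Q(v))]-r(v)$.

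For levels $0\le a<v<b$ and a strictly monotone map $\phi$, set

$$p_\phi=\frac{\phi(v)-\phi(b)}{\phi(a)-\phi(b)}\in(0,1),\qquad\text{so that}\qquad \phi(v)=p_\phi\,\phi(a)+(1-p_\phi)\,\phi(b).$$

Multiplying $\phi$ by a positive constant does not change $p_\phi$. SR in the coordinate $\phi$ stores $a$ with probability $p_\phi$, and $b$ otherwise. Round-to-nearest (RTN) stores the level whose $\phi$-value is closer to $\phi(v)$. The prefix *State* means $\phi=\mathrm{id}$, and *Update* means $\phi=h$. A level is stored as itself, and an input above the top level is stored as the top level.

### 2.2 Related Work

**Preconditioner-space rounding.** Both propositions below are due to Li et al. (2026), whose proofs are the only earlier ones we know. They compute $p_h$ in closed form for $a=0$. Kyo (2026, Proposition 1) does so for a general cell in order to remove divisions from a GPU kernel. That formula is the case $c=0$ of the first equality in (3) below. It concerns only the current step. Zhang et al. (2026) rationalize a difference of square roots, as we do, to bound the difference between two Adam updates.

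**Comparison of means.** Three-point ratios such as $p_\phi$ are a standard tool for quasi-arithmetic means, and comparing them is a known alternative to checking convexity of a composite map (Pasteczka, 2013; Páles and Pasteczka, 2024). Hoehn and Niven (1985) studied how classical means respond to a common shift of their arguments. What we add is the factorization (3) and its application to the Adam recurrence.

## 3 Second-Moment Quantization

### 3.1 Next-Step Bias

The following is Proposition 1 of Li et al. (2026). They state the last two inequalities of part (a) with $\le$. The proof is in Appendix A.1.

**Proposition 1 (Next-step preconditioner bias).** *Let $t\ge1$ and $\beta\in(0,1)$ be fixed.*

*(a) Let $\epsilon>0$, $g_{t+1}\in\mathbb R$, and $0\le a<v<b$ be arbitrary. Update-SR $Q_{\mathrm U}$ and State-SR $Q_{\mathrm S}$ on the levels $a,b$ satisfy*

$$r(b)<\mathbb E[r(Q_{\mathrm U}(v))]<r(v)<\mathbb E[r(Q_{\mathrm S}(v))].$$

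*(b) Keep $0<v<b$ fixed and let $\epsilon\downarrow0$ with $|g_{t+1}|=\mathcal O(\epsilon)$. Let $Q$ be any deterministic or randomized quantizer with $Q(v)\in\{0,b\}$, and put $p=\mathbb P(Q(v)=0)$. Then $\Delta_r$ is bounded if and only if $p=\mathcal O(\epsilon)$. If $p=\Theta(1)$, then $\Delta_r=+\Theta(\epsilon^{-1})$.*

The four terms in part (a) are the means of $r$ when $a$ is stored with probability $0$, $p_h$, $p_r$, and $p_{\mathrm{id}}$, respectively. The claim is therefore

$$0<p_h<p_r<p_{\mathrm{id}}.$$

Up to constant factors, $h$ and $r$ both have the form $1/(\sqrt{z+c}+e)$. In passing from $h$ to $r$, the new gradient adds an offset $c\ge0$, and the decay enlarges the effective stabilizer $e$. Formula (3) shows that each change moves the probability toward $p_{\mathrm{id}}$ without reaching it.

**Comparison with the earlier proof.** Li et al. (2026) handle the three inequalities separately. For State-SR they use convexity of $r$ and Jensen's inequality. For the Update-SR upper bound they proceed as follows:

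1. Form $F=r\circ h^{-1}$ and solve for its inverse, a ratio $\kappa z/D(z)$.
2. Show that $D$, which contains the square root of a quadratic, is concave. This computation is left to the reader.
3. Bound $D$ and deduce that it is nonincreasing.
4. Invoke a convex-ratio rule (Boyd and Vandenberghe, 2004, Exercise 3.32(c)).
5. Pass from convexity of $F^{-1}$ to concavity of $F$, and apply Jensen's inequality again.

Formula (3) replaces these five steps together with the State-SR argument. Part (b) was already short, and we use the same size estimates as they do.

**Later steps.** Suppose that $g_{t+1},g_{t+2},\dots$ are fixed and that no rounding occurs after step $t$. Unrolling the recurrence shows that a stored value $z$ gives the step-$(t+k)$ preconditioner

$$\frac{s_k}{\sqrt{z+\gamma_k}+\epsilon s_k},\qquad s_k=\sqrt{\beta^{-k}-\beta^t},\qquad \gamma_k=(1-\beta)\sum_{j=1}^k\beta^{-j}g_{t+j}^2.$$

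For $k\ge1$ we have $s_k>s_0$ and $\gamma_k\ge0$, so the proof of part (a) applies unchanged with this map in place of $r$.

### 3.2 The Scalar Quadratic

The next statement is Proposition 2 of Li et al. (2026). It is not needed for Proposition 1. Appendix A.2 follows their argument, shortened by an explicit initial interval and a sign-alternating variable. We claim no new method for it.

**Proposition 2 (Separation on a scalar quadratic).** *Let $b,\mu>0$. Run Adam on $\mu w^2/2$ with first-moment decay $\beta_1=0$, with $\beta\in(1/2,1)$, and with second-moment levels $\{0,b\}$.*

*(a) Fix $\epsilon>0$, drop bias correction, and put $\tau=b\epsilon^2/(\sqrt b+2\epsilon)^2$. Suppose the constant stepsize $\eta$ satisfies $\sqrt\tau<\eta\mu/2-\epsilon<\sqrt{b/2}$. Then there is an open interval $I\subset(0,\infty)$ such that, for $\tilde v_0=0$ and each $w_0\in I$, the State-RTN iterates approach a stable nonzero two-cycle and the Update-RTN iterates tend to $0$ geometrically.*

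*(b) Fix $t\ge1$. Along any family of step-$t$ configurations with $v\downarrow0$, $g_{t+1}^2=\Theta(v)$, $\epsilon=o(v)$, and $\eta_{t+1}\mu r(0)\to\alpha>2$,*

$$\mathbb E\log\frac{|w_{t+1}|}{|w_t|}=\begin{cases}\log(\alpha-1)+o(1)&\text{under State-SR},\\ -\Theta(\sqrt v)&\text{under Update-SR}.\end{cases}$$

## 4 Conclusion

The probability that makes the next preconditioner unbiased lies strictly between the probabilities used by Update-SR and State-SR. One factorization shows this and gives the signs of both biases.

**Limitations and future work.** Like the original, Proposition 1 concerns a single rounding decision with the gradient held fixed. It says nothing about convergence under repeated quantization, where stored values also affect later gradients. Whether formula (3) helps in that setting is left open.

### AI Use Statement

This note, including its proofs, was written by an AI model (Claude). It has not been machine-checked or independently reviewed.

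## Appendix A: Omitted Proofs in Section 3

### A.1 Next-Step Bias

**Proof of Proposition 1.** If $Q$ stores $a$ with probability $p$ and $b$ otherwise, the definition of $p_r$ gives

$$\Delta_r=(p-p_r)\bigl(r(a)-r(b)\bigr).\tag{1}$$

**(a)** Since $r(a)>r(b)$, it suffices by (1) to show $0<p_h<p_r<p_{\mathrm{id}}$. With $\gamma=(\beta^{-1}-1)g_{t+1}^2\ge0$, the two preconditioners are

$$h(z)=\frac{s}{\sqrt z+\epsilon s},\qquad r(z)=\frac{s'}{\sqrt{z+\gamma}+\epsilon s'},\qquad s=\sqrt{1-\beta^t}<s'=\sqrt{\beta^{-1}-\beta^t}.\tag{2}$$

For $c\ge0$ and $e>0$, let $P(c,e)$ denote $p_\phi$ for $\phi(z)=1/(\sqrt{z+c}+e)$. Write $A<V<B$ for the square roots of $a+c$, $v+c$, $b+c$, and put $d=V-A=(v-a)/(V+A)$. Clearing denominators, and then using $p_{\mathrm{id}}=(B^2-V^2)/(B^2-A^2)$, gives

$$P(c,e)=\frac{A+e}{V+e}\cdot\frac{B-V}{B-A}=p_{\mathrm{id}}\cdot\frac{A+e}{V+e}\cdot\frac{A+B}{V+B}=p_{\mathrm{id}}\Bigl(1-\frac d{V+e}\Bigr)\Bigl(1-\frac d{V+B}\Bigr).\tag{3}$$

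Both brackets lie in $(0,1)$ because $0<d\le V$. Raising $e$ raises the first bracket and leaves the second unchanged. Raising $c$ raises $A,V,B$ and hence lowers $d$, so it raises both brackets. Thus $P$ is strictly increasing in each argument, and (2) gives

$$0<p_h=P(0,\epsilon s)<P(\gamma,\epsilon s')=p_r<p_{\mathrm{id}}.$$

**(b)** Here $a=0$ and $\sqrt\gamma=\mathcal O(\epsilon)$. By (2), $r(0)=\Theta(\epsilon^{-1})$ and $0<r(b)<r(v)<s'/\sqrt v$. Hence $p_r=\mathcal O(\epsilon)$, and (1) reads

$$\Delta_r=\bigl(p-\mathcal O(\epsilon)\bigr)\,\Theta(\epsilon^{-1}).$$

This is bounded exactly when $p=\mathcal O(\epsilon)$, and it is $+\Theta(\epsilon^{-1})$ when $p=\Theta(1)$. ∎

### A.2 The Scalar Quadratic

**Proof of Proposition 2(a).** Put $\sigma=\mu\sqrt{1-\beta}$ and $\xi=\eta\mu/2-\epsilon$. The iteration is

$$\tilde v_k=\beta Q(\tilde v_{k-1})+\sigma^2w_{k-1}^2,\qquad w_k=M\bigl(\sqrt{\tilde v_k}\bigr)w_{k-1},\qquad M(y)=1-\frac{2(\xi+\epsilon)}{y+\epsilon}.$$

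Take $\delta=\min\{\xi-\sqrt\tau,\ \sqrt{b/2}-\xi\}>0$ and $I=\{w:|\sigma w-\xi|<\delta\}$.

For State-RTN, let $x_k=(-1)^k\sigma w_k$. Suppose that $Q(\tilde v_{k-1})=0$ and $|x_{k-1}-\xi|<\delta$, as holds for $k=1$. Then $x_{k-1}>0$, the value $\tilde v_k=x_{k-1}^2<b/2$ is stored as $0$, and

$$x_k-\xi=-M(x_{k-1})x_{k-1}-\xi=\frac{\epsilon-x_{k-1}}{\epsilon+x_{k-1}}\,(x_{k-1}-\xi).$$

On $[\xi-\delta,\xi+\delta]\subset(0,\infty)$ the fraction has modulus at most some $q<1$. By induction, $|x_k-\xi|\le q^k|x_0-\xi|$. So the two-cycle $\pm\xi/\sigma$ is stable and attracts every $w_0\in I$.

For Update-RTN, the coordinate is $h(z)=1/(\sqrt z+\epsilon)$. Since $2h(\tau)=h(0)+h(b)$, every input above $\tau$ is stored as $b$. We have $\tilde v_1>\tau$ and $\beta b>\xi^2>\tau$, so $b$ is stored at every step $k\ge1$, and $\tilde v_k\ge\beta b$ for $k\ge2$. The increasing map $M$ sends $(\xi,\infty)$ into $(-1,1)$. Hence $|w_k|\le|w_1|$ for $k\ge1$, and so $\tilde v_k\le\tilde v_2$ for $k\ge2$. From step $2$ on, every multiplier lies in the compact interval $[M(\sqrt{\beta b}),M(\sqrt{\tilde v_2})]\subset(-1,1)$, which gives geometric convergence. ∎

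**Proof of Proposition 2(b).** Storing $z$ gives $w_{t+1}=(1-\eta_{t+1}\mu r(z))w_t$. By (2), $r(b)/r(0)=\Theta(\sqrt v)$, so $\eta_{t+1}\mu r(b)=\Theta(\sqrt v)$. If zero is stored with probability $p$, then

$$\mathbb E\log\frac{|w_{t+1}|}{|w_t|}=p\bigl(\log(\alpha-1)+o(1)\bigr)-(1-p)\,\Theta(\sqrt v).$$

State-SR has $p=1-v/b\to1$. For Update-SR, $p=P(0,\epsilon s)$ is less than the first bracket in (3), which equals $\epsilon s/(\sqrt v+\epsilon s)=o(\sqrt v)$. Substituting these two probabilities proves the claim. ∎
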